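\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }
\title{A Sharp Cutoff for the Average of Recentered Subposteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Wu and Robert approximate a posterior by splitting $N$ observations into $K$ subsets of size $M$, moving the rescaled subposteriors to a common center, and averaging them. They state that in fixed dimension the total variation error vanishes as $M\to\infty$. We find the exact asymptotic value of this error for every $K\ge2$, every center, and every dimension $d$ with $d^{3/2}=o(M)$ and $d^2=o(N)$. With an accurate center it is $\Phi((\Lambda-\log K)/\sqrt{2\Lambda})$, where $\Lambda=O(d^2/M)$ is explicit. In linear regression the error thus falls from one to zero at $M\sim d^2/(4\log K)$, and the average can converge while its components become singular to the posterior. The condition $d^{3/2}=o(M)$ cannot be weakened. We also give an error rate, show that the original center requires a restriction on $K$, and remove the cutoff by a small change in the combination stage.
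\end{abstract}

\section{Introduction}
Each step of a standard MCMC algorithm touches every observation. Divide-and-conquer methods avoid this cost by splitting the $N$ observations into $K$ subsets of size $M$ and sampling in parallel. They either share the prior among the subsets (\cite{Neiswanger}, \cite{Scott}) or raise each subset likelihood to the power $K$ (\cite{PIE}, \cite{Minsker}, \cite{SS}, \cite{WASP}, \cite{SwISS}). The simplest method of the second kind is the average of recentered subposteriors (AR) of Wu and Robert \cite{WR}, also proposed by Xue and Liang \cite{XL}. Theorem 1 of \cite{WR} states that AR converges to the posterior in total variation when $M\to\infty$ and the dimension $d$ is fixed. The closest guarantees that we know also keep $d$ fixed. They include Wasserstein bounds for barycenters, either for scalar functionals \cite{PIE} or for bounded $K$ \cite{SS}, and a total variation bound of order $M^{-1/2}$, up to logarithms, for one gradient-corrected subposterior \cite{JLY}. In all these results a typical subposterior already has the right shape before any averaging.

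\medskip\noindent We improve the theorem of \cite{WR} in three ways. First, we compute the limiting error of AR in growing dimension, and obtain a necessary and sufficient condition for convergence. In regression, a single subposterior has the right shape only if $M\gg d^2$, whereas the average has a sharp cutoff at $M\asymp d^2/\log K$. This holds down to $M\gg d^{3/2}$, which is the optimal range. Second, we prove a rate, equal to $M^{-1}+N^{-1/2}$ in fixed dimension, and determine which centers may be used. The original center is valid if $Kd^2=o(M)$ and can fail otherwise, so the statement in \cite{WR} needs a restriction even for fixed $d$. The Newton--Raphson correction suggested there is valid for every $K$. Third, we show that adding about $\sqrt d$ recentered draws, instead of selecting one, removes the cutoff. Subsets of size $M\gg d^{3/2}$ then suffice for every $K$, provided $d^2=o(N)$.

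\medskip\noindent Section 2 describes the method and states the results. Section 3 treats four models and proves the sharpness claims. Section 4 concludes, and the Appendix contains the proofs of the theorems.

\section{Recentered Subposteriors in Growing Dimension}
Let $\mathcal X=\{X_1,\dots,X_N\}$ be i.i.d.\ with density $f(x|\theta_0)$, where $\theta_0\in\Theta\subset\R^d$. The indices are split in advance to give $K\ge2$ subsets $\mathcal X_1,\dots,\mathcal X_K$ of size $M=N/K$. The model and the prior density $\pi$ may change with $N$. Put
\[
\ell(\theta,x)=\log f(x|\theta),\qquad \ell_i(\theta)=\sum_{x\in\mathcal X_i}\ell(\theta,x),\qquad L_N=\sum_{i=1}^K\ell_i ,
\]
and let $\hat\theta_i$ and $\hat\theta$ maximize $\ell_i$ and $L_N$. The posterior and the rescaled subposteriors are
\[
\pi(\theta|\mathcal X)\propto e^{L_N(\theta)}\pi(\theta),\qquad \pi_i(\theta)\propto e^{K\ell_i(\theta)}\pi(\theta),
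\]
viewed as densities on $\R^d$. Let $\theta_i^*$ be the mean of $\pi_i$. Where one of these objects does not exist, any fixed measurable convention may be used. For a center $c\in\R^d$, the error of AR is
\[
D(c)=\Big|\frac1K\sum_{i=1}^K\pi_i(\,\cdot-c+\theta_i^*)-\pi(\,\cdot\,|\mathcal X)\Big|_{TV},
\]
where $|\cdot|_{TV}$ is half the $L^1$ norm. Wu and Robert take $c=\bar\theta^*=K^{-1}\sum_i\theta_i^*$. They also consider the version with $\hat\theta_i$ in place of $\theta_i^*$ and $c=\bar\theta=K^{-1}\sum_i\hat\theta_i$. Our theorems on $D$ hold for both versions.

More generally, let $D_r(c)$ be the total variation distance between the posterior and the law of the output of Algorithm 1, with center $c$. Thus $D_1=D$.

\medskip
\begin{algorithm}[H]
\caption{Recentered subposteriors combined $r$ at a time}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Samplers for $\pi_1,\dots,\pi_K$, their means, a center $c$, and an integer $1\le r\le K$.}
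\Output{One approximate posterior draw.}
Choose $J\subset\{1,\dots,K\}$ uniformly among the sets of size $r$\;
Draw $\theta_i\sim\pi_i$ independently for $i\in J$\;
\Return{$c+r^{-1/2}\sum_{i\in J}(\theta_i-\theta_i^*)$}
\end{algorithm}
\medskip

The method is affine equivariant, so we choose coordinates in which $\theta_0=0$ and the Fisher information is the identity $I$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $Y[u]$ for the contraction of a tensor with a vector, and $B_\delta=\{|\theta|\le\delta\}$. The constants in the following assumptions do not depend on $d,M,K$, and $C$ denotes a constant that depends only on them.

\hd{Assumption 1:} $\ell(\cdot,x)$ is four times continuously differentiable on $B_{\delta_0}\subset\Theta$. The score $s=\nabla\ell(0,X)$ satisfies $\E s=0$, $\E ss^T=-\E\nabla^2\ell(0,X)=I$, and $\E(u^Ts)^{12}\le A$ for all unit vectors $u$.

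\hd{Assumption 2:} There are seminorms $|u|_x=(u^TG(x)u)^{1/2}$ such that $\E\exp(|u|_X^2/A)\le2$ for all unit $u$, and
\[
|\nabla^k\ell(\theta,x)[u_1,\dots,u_k]|\le|u_1|_x\cdots|u_k|_x\qquad(k=2,3,4,\ \theta\in B_{\delta_0}).
\]

\hd{Assumption 3:} For every $\delta>0$ there are $\eta,A_\delta>0$ such that, for $n\ge d^{3/2}$, the function $\bar\ell=n^{-1}\sum_{j\le n}\ell(\cdot,X_j)$ satisfies
\[
\Prob\Big(\sup_{|\theta|\ge\delta}\bar\ell(\theta)>\bar\ell(0)-\eta\Big)\le A_\delta\,d/n .
\]

\hd{Assumption 4:} $\log\pi$ is $Ad$-Lipschitz on $B_{\delta_0}$, and $\int(1+|\theta|)\pi(\theta)\,d\theta\le\pi(0)e^{Ad^2}$.

\medskip\noindent For concave log-likelihoods, Assumption 3 follows from the first two (see Lemma 2). Define
\[
T=\E\nabla^3\ell(0,X),\qquad \Psi=\nabla^2\ell(0,X)+I+T[s],\qquad \Lambda=\frac{\E\|\Psi\|_F^2}{4M},\qquad \varepsilon=\frac{d^{3/2}}M .
\]
The matrix $\Psi$ is the influence of one observation on the inverse observed information, and $\Lambda\le Cd^2/M$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, put
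\[
\Delta(c)=\sqrt N\,|c-\hat\theta|,\qquad p=\Phi\Big(\frac{\log K-\Lambda}{\sqrt{2\Lambda}}\Big),\qquad
\Gamma(p,\Delta)=1-\int_\R\min\{p\,\varphi(x),\varphi(x-\Delta)\}\,dx ,
\]
where the ratio is $+\infty$ if $\Lambda=0$. Note that $\Gamma(p,0)=1-p$ and $\Gamma(1,\Delta)=2\Phi(\Delta/2)-1$.

\hd{Theorem 1:} Let Assumptions 1--4 hold, $\varepsilon\to0$ and $d^2/N\to0$. Then
\begin{equation}\label{main}
\E\sup_{c\in\R^d}\big|D(c)-\Gamma(p,\Delta(c))\big|\to0 .
\end{equation}
In particular, for any data-dependent center, $D(c)\to0$ in probability if and only if
\[
\Delta(c)\to0\ \text{in probability}\qquad\text{and}\qquad\frac{\log K-\Lambda}{\sqrt\Lambda}\to+\infty .
\]
By contrast, if $\Lambda\to\infty$, then $\inf_c|\pi_1(\cdot-c)-\pi(\cdot|\mathcal X)|_{TV}\to1$ in probability.

\hd{Theorem 2:} Under Assumptions 1--4, for all $d,M,K$ and $1\le r\le K$,
\begin{align}
\E\sup_c\{D(c)-\Delta(c)\}&\le C\Big(\varepsilon+e^\Lambda\frac d{\sqrt N}\Big),\label{rate}\\
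\E\sup_c\{D_r(c)-\Delta(c)\}&\le C\Big(\varepsilon+\frac{rd}M+\frac d{\sqrt{rM}}\Big).\label{rater}
\end{align}
For $r=\min\{K,\lceil\sqrt d\,\rceil\}$, the last bound is at most $C(\varepsilon+\sqrt\varepsilon+d/\sqrt N)$.

\hd{Theorem 3:} Suppose the hypotheses of Theorem 1 hold.
\begin{enumerate}
\item[(i)] If $Kd^2=o(M)$, then $\Delta(\bar\theta)$ and $\Delta(\bar\theta^*)$ are $O_P(d\sqrt{K/M})$, and AR converges with either center.
\item[(ii)] Let $c_0=\theta_1^*$ and $c_{k+1}=c_k-\nabla^2L_N(c_k)^{-1}\nabla L_N(c_k)$. If $2^t\ge6\log N/\log M$, then $\Prob(\Delta(c_t)\le N^{-1/2})\to1$, with no restriction on $K$.
\end{enumerate}
The three theorems are proved in the Appendix.

\hd{Remark 1:} The proof in \cite{WR} uses the estimate $\bar\theta-\hat\theta=O_P(N^{-1/2})$ at a point where $o_P(N^{-1/2})$ is required. Examples 1 and 2 show that the conclusion itself can fail. For point estimation in fixed dimension, the barrier $K=o(M)$ (\cite{RN}, \cite{ZDW}) and its removal by Newton steps (\cite{HH}, \cite{JLY}) are well known. Theorem 3 adapts these facts to our setting.

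\hd{Remark 2:} Our assumptions are stronger than those of \cite{WR} because $d$ grows. For a fixed model, formula \eqref{main} with $p=1$ and Theorem 3(ii) hold under Assumptions 1--4 of \cite{WR}, with the third derivatives bounded in absolute value. The prior then only needs to have a finite mean and to be continuous and positive at $\theta_0$. This is checked at the end of the Appendix.

\hd{Remark 3:} The cutoff is an instance of soft covering in information theory (\cite{Cuff}, \cite{HV}), where Gaussian transition profiles are also known \cite{WH}. We borrow the truncation of the likelihood ratio from that literature. There, the expected component equals the target and the log-likelihood ratio is a sum of i.i.d.\ terms. Neither holds here, and Lemmas 4 and 5 supply the substitutes. As in \cite{PIE}, we control the subposteriors only on average, which avoids a union bound over $K$ subsets.

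\section{Examples}
The first two examples concern the center, and the last two concern the cutoff. In Examples 2--4 the prior is standard normal in the original coordinates, and it satisfies Assumption 4.

\hd{Example 1:} (Gaussian Model) Take the first example of \cite{WR}: $X\sim\mathcal N(\mu,\sigma^2)$ and $\theta=(\mu,\sigma^2)$, with a flat prior on $(\mu,\log\sigma)$. Let $v_i$ and $v$ be the maximum likelihood estimates of $\sigma^2$ from $\mathcal X_i$ and $\mathcal X$. Under $\pi_i$, $\sigma^2$ has the law of $Nv_i/\chi^2_{N-1}$, and under the posterior it has the law of $Nv/\chi^2_{N-1}$. So the $\sigma^2$-marginals of the posterior and of AR with center $\bar\theta^*$ both have variance $O_P(1/N)$. By the analysis of variance identity, their means differ by
\[
\frac N{N-3}\Big(v-\frac1K\sum_iv_i\Big)\ \sim\ \frac{\sigma_0^2\chi^2_{K-1}}{N-3}.
\]
Chebyshev's inequality gives $D(\bar\theta^*)\to1$ in probability whenever $K/M\to\infty$.

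\hd{Example 2:} (Nonlinear Gaussian Mean) Let $d\ge2$, $\theta=(\beta,\tau)\in\R^{d-1}\times\R$ and $\theta_0=0$. Let $X\sim\mathcal N(m(\theta),I)$, where $m(\theta)=(\beta,\tau+|\beta|^2)$. Assumptions 1 and 2 hold with $G(x)=C(1+|x_d|)I$. Assumption 3 follows from $\bar\ell(\theta)-\bar\ell(0)=\bar X^Tm-|m|^2/2$, $|\theta|\le|m|+|m|^2$ and $\E|\bar X|^2=d/n$. The estimates $m(\hat\theta_i)$ and $m(\hat\theta)$ are sample means. Hence $\bar\theta$ and $\hat\theta$ differ only in the last coordinate, and
\[
\Delta(\bar\theta)=\frac{\sqrt N}K\sum_i|\hat\beta_i-\hat\beta|^2\ \sim\ \frac{\chi^2_{(K-1)(d-1)}}{\sqrt N}.
\]
In the range of Theorem 1, AR with center $\bar\theta$ therefore converges if and only if $Kd^2=o(M)$.

\hd{Example 3:} (Logistic Regression) Let the covariates be $x\sim\mathcal N(0,I)$, and let $\theta_0=be_1$ with $b$ fixed. Put $\omega=e^{bx_1}/(1+e^{bx_1})^2$. The Fisher information in the original coordinates is $I_0=\operatorname{diag}(\E\omega x_1^2,\E\omega,\dots,\E\omega)$. The log-likelihood is concave, and the assumptions hold with $G=\tilde x\tilde x^T$, where $\tilde x=I_0^{-1/2}x$. We have
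\[
\E\|I-\omega\tilde x\tilde x^T\|_F^2=\kappa d^2+O(d),\qquad\kappa=\E\omega^2/(\E\omega)^2 .
\]
The tensor $T$ has $O(d)$ nonzero entries, all bounded, so $\E\|T[s]\|_F^2=O(d)$. Thus $\Lambda=(\kappa+O(d^{-1/2}))d^2/(4M)$. Let $d,K\to\infty$ with $\log K=o(\sqrt d)$, and take $M\sim a\kappa d^2/(4\log K)$ for a constant $a>0$. With the Newton--Raphson center, the error of AR tends to $0$ if $a>1$ and to $1$ if $a<1$. In both cases, the error of a single subposterior tends to $1$ however it is translated.

\hd{Example 4:} (Linear Regression) Let $y=x^T\theta+e$, with $x\sim\mathcal N(0,I)$ and $e\sim\mathcal N(0,1)$ independent, and $\theta_0=0$. The assumptions hold with $G=xx^T$. Here $\Psi=I-xx^T$ and $\Lambda=d(d+1)/(4M)$.

This model shows that $\varepsilon\to0$ is necessary for every $K$ and every center. Suppose $M\ge2d+2$ and $d^2=o(N)$. The recentered components are $\mathcal N(c,(NH_i+I)^{-1})$, where $MH_i$ is a standard Wishart matrix with $M$ degrees of freedom. Consider the ball $\{N|\theta-\hat\theta|^2\le d\}$. By Anderson's inequality, the mass that a component gives to this ball is largest for $c=\hat\theta$. Replacing its covariance by $(NH_i)^{-1}$ costs at most $\tr(H_i^{-1})/N$ by Pinsker's inequality, and this has mean at most $2d/N$. For an independent $g\sim\mathcal N(0,I)$, Hotelling's identity gives $g^TH_i^{-1}g=|g|^2/Y$, with $Y\sim\chi^2_{M-d+1}/M$ independent of $g$. Let $F_d$ be the $\chi^2_d$ distribution function. Using \eqref{post} below for the posterior mass of the ball, we get
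\[
\E\inf_cD(c)\ge F_d(d)-\E F_d(dY)-Cd/\sqrt N .
\]
If $d\to\infty$ and $\varepsilon\to a\in(0,\infty]$, then $\sqrt d(1-Y)\to a$ in probability. The lower bound then tends to $\Phi(a/\sqrt2)-1/2>0$.

The term $\varepsilon$ in \eqref{rate} is also sharp. For large $d$, we have $F_d'(d)\asymp d^{-1/2}$ and $\sup|F_d''|\le C/d$. Also $\E(1-Y)=(d-1)/M$ and $\E(1-Y)^2\le2/M+d^2/M^2$. Taylor's formula gives $F_d(d)-\E F_d(dY)\ge\varepsilon/C$ for large $d$ and small $\varepsilon$.

\section{Conclusion}
The error of AR is governed by two quantities: the offset $\Delta$ of the center, and the gap between $\log K$ and $\Lambda$. Averaging can recover the shape of the posterior from components that do not have it, and sums of a few recentered draws do so throughout the range $M\gg d^{3/2}$. Our results concern exact subposterior draws and means, so they do not include Monte Carlo error. They also stay within the range $d^2=o(N)$, where the posterior is asymptotically normal \cite{Katsevich}. We do not know the limiting error outside that range.

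\section{Appendix}
We prove five lemmas and then the theorems. Let $\phi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$, and let $\phi=\phi_I$. By the orthogonality of Hermite polynomials, $\|\langle R,\nabla^k\phi_\Sigma\rangle\|_1\le\sqrt{k!}\,\|\Sigma^{-1}\|^{k/2}\|R\|_F$ for every tensor $R$ of order $k$. The heat equation gives $\partial_t^k\phi_{\Sigma+tY}=2^{-k}\langle Y^{\otimes k},\nabla^{2k}\phi_{\Sigma+tY}\rangle$ for symmetric $Y$. In particular, for $\Sigma,\Sigma'\succeq I/2$,
\begin{equation}\label{gauss}
\|\phi_\Sigma(\cdot-m)-\phi_{\Sigma'}\|_1\le C(|m|+\|\Sigma-\Sigma'\|_F).
\end{equation}
For a positive, locally Lipschitz density $g$, Pinsker's inequality and the Gaussian logarithmic Sobolev inequality give
\begin{equation}\label{lsi}
\|g-\phi_\Sigma\|_1^2\le\|\Sigma\|\int|\nabla\log g(z)+\Sigma^{-1}z|^2g(z)\,dz .
\end{equation}

In Lemmas 1--3, a bar denotes the average over $n\ge d^{3/2}$ observations. A prime on a random matrix denotes an independent copy. Put $V=\nabla^2\ell(0,X)+I$ and $U=\nabla^3\ell(0,X)-T$. By Assumptions 1 and 2, $\|T\|\le C$. The tensors $V$, $U$ and $\Psi=V+T[s]$ are centered, and their values on fixed unit vectors have fourth moments at most $C$.

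\hd{Lemma 1:} We have $\E\|\Psi\|_F^4\le Cd^4$, $\E\langle\Psi,\Psi'\rangle^2\le Cd^3$, and
\[
\E\|\bar\Psi^2\|_F^2+\operatorname{Var}\|\bar\Psi\|_F^2\le\frac{Cd^3}{n^2},\qquad
\E|\bar V\bar s|^2\le\frac{Cd^2}{n^2},\qquad \E\|\bar U[\bar s]\|_F^2\le\frac{Cd^3}{n^2}.
\]
\hd{Proof:} The first bound is Minkowski's inequality. Condition on $\Psi'=\sum_a\lambda_au_au_a^T$, written in an orthonormal eigenbasis. Then $\langle\Psi,\Psi'\rangle=\sum_a\lambda_au_a^T\Psi u_a$ has second moment at most $C(\sum_a|\lambda_a|)^2\le Cd\|\Psi'\|_F^2$. This gives the second bound. Next, $\|\E\Psi^2\|=\sup_{|u|=1}\E|\Psi u|^2\le Cd$. Expanding the sums and using $\tr(\Psi\Psi'\Psi\Psi')\le\tr(\Psi^2\Psi'^2)$, we get
\begin{align*}
n^4\,\E\tr\bar\Psi^4&\le n\E\|\Psi\|_F^4+3n^2\|\E\Psi^2\|_F^2,\\
n^4\operatorname{Var}\|\bar\Psi\|_F^2&\le n\E\|\Psi\|_F^4+2n^2\E\langle\Psi,\Psi'\rangle^2 .
\end{align*}
Both right sides are at most $Cn^2d^3$.

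Finally, let $(Y,k)$ be $(V,2)$ or $(U,3)$, and write $n^2\bar Y[\bar s]=\sum_{j,l}Y_j[s_l]$. The sum over $j\ne l$ has second moment at most $2n^2\E\|Y_1[s_2]\|_F^2=2n^2\E\|Y\|_F^2\le Cn^2d^k$. The sum over $j=l$ has total variance at most $n\E\|Y\|_F^2|s|^2\le Cnd^{k+1}$, and mean $n\E Y[s]$. On unit vectors, $\E Y[s]=\sum_a\E(Y[e_a]\,e_a^Ts)$ is a sum of $d$ bounded terms. Hence $\|\E Y[s]\|\le Cd$ and $\|\E Y[s]\|_F^2\le Cd^k$. \hfill$\square$

\hd{Lemma 2:} There are constants $C_0\ge1$, $0<\delta\le\min\{\delta_0,1/(4C_0)\}$ and $\eta>0$, and an event $\mathcal E$ with $\Prob(\mathcal E^c)\le Cd/n$, on which
\begin{equation}\label{good}
\begin{gathered}
\|\nabla^3\bar\ell\|\le C_0\quad\text{and}\quad\tfrac12I\preceq-\nabla^2\bar\ell\preceq\tfrac32I\quad\text{on }B_\delta,\\
|\bar s|\le\delta/4,\qquad\sup_{|\theta|\ge\delta}\bar\ell(\theta)\le\bar\ell(0)-\eta .
\end{gathered}
\end{equation}
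On $\mathcal E$, $\bar\ell$ has a unique maximizer $\vartheta$, and $|\vartheta|\le2|\bar s|$. With $H=-\nabla^2\bar\ell(\vartheta)$,
\[
\E\big[|\vartheta-\bar s|;\mathcal E\big]\le Cd/n,\qquad\E\big[\|H^{-1}-I-\bar\Psi\|_F;\mathcal E\big]\le Cd^{3/2}/n .
\]
\hd{Proof:} For a fixed unit $u$, $|u|_X$ is stochastically dominated by $C(1+|g|)$, with $g$ standard normal. The $\ell^3$ norm is $1$-Lipschitz on Euclidean space. So Gaussian concentration gives $(\sum_j|u|_{X_j}^3)^{1/3}\le Cn^{1/3}$ with probability at least $1-e^{-3n^{2/3}}$. The left side is a seminorm in $u$. Its supremum on the unit sphere is at most twice its maximum on a $\frac12$-net of at most $5^d$ points. Since $d\le n^{2/3}$, there is $C_0\ge1$ such that
\begin{equation}\label{cube}
\sup_{|u|=1}\frac1n\sum_j|u|_{X_j}^3\le C_0
\end{equation}
with probability at least $1-e^{-n^{2/3}}$. Take $\delta=\min\{\delta_0,1/(4C_0)\}$. Bernstein's inequality on a $\frac14$-net gives
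\[
\Prob(\|\bar V\|>\tfrac14)\le\min\{1,\,2\cdot9^de^{-n/C}\}\le Cd/n .
\]
Also $\E|\bar s|^2=d/n$. Let $\mathcal E$ be the event that \eqref{cube}, the bound $\|\bar V\|\le\frac14$ and the second line of \eqref{good} all hold. By Assumption 3, $\Prob(\mathcal E^c)\le Cd/n$. The first line of \eqref{good} follows from H\"older's inequality and the choice of $\delta$.

That first line does not use Assumption 3. For $\delta'\le\delta$ and $|\bar s|\le\delta'/8$, it gives $\bar\ell\le\bar\ell(0)-\delta'^2/8$ on the sphere of radius $\delta'$. If $\bar\ell$ is concave, the same bound holds outside the sphere, so Assumption 3 is then automatic.

Now work on $\mathcal E$. By \eqref{good}, the maximizer is unique and interior to $B_\delta$. Strong concavity gives $|\vartheta-\theta|\le2|\nabla\bar\ell(\theta)|$ for $\theta\in B_\delta$. Taking $\theta=0$ and $\theta=\bar s$, we get
\[
|\vartheta|\le2|\bar s|,\qquad|\vartheta-\bar s|\le2|\bar V\bar s|+C_0|\bar s|^2 .
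\]
Lemma 1 gives the first expectation bound.

For the second, move from $\vartheta$ to $\bar s$ and expand at $0$. This gives $I-H=\bar\Psi+R$, where $R=\bar U[\bar s]+R_1+R_2$, $\|R_1\|\le C_0|\vartheta-\bar s|$, and
\[
\|R_2\|\le\sup_{|u|=1}\frac1n\sum_j|\bar s|_{X_j}^2|u|_{X_j}^2\le C_0^{2/3}\Big(\frac1n\sum_j|\bar s|_{X_j}^6\Big)^{1/3}.
\]
Write $\bar s=s_1/n+\tilde s$, with $\tilde s$ independent of $X_1$. Then
\[
\E|\tilde s|_{X_1}^6\le C\E|\tilde s|^6\le C(d/n)^3,\qquad\E|s_1|_{X_1}^6\le\E\big[|s|^6(\tr G)^3\big]\le Cd^6 .
\]
Thus $\E[\|R_2\|;\mathcal E]\le Cd/n$. Since $\|\cdot\|_F\le\sqrt d\,\|\cdot\|$ for matrices, Lemma 1 gives $\E[\|R\|_F;\mathcal E]\le Cd^{3/2}/n$. Finally, put $F=I-H$. Then
\[
H^{-1}-I-\bar\Psi=R+F^2H^{-1},\qquad F^2=\bar\Psi^2+R\bar\Psi+FR .
\]
On $\mathcal E$, the operator norms of $F$, $H^{-1}$ and $\bar\Psi$ are bounded. Hence $\|H^{-1}-I-\bar\Psi\|_F\le C(\|R\|_F+\|\bar\Psi^2\|_F)$, and Lemma 1 completes the proof. \hfill$\square$

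\medskip\noindent The next lemma is a Laplace approximation. The use of \eqref{lsi} to reach the order $d/\sqrt N$ follows \cite{KGB} and \cite{Katsevich}.

\hd{Lemma 3:} Suppose that $d^2/N$ is smaller than a suitable constant and that \eqref{good} holds. Let $\nu$ be the density of $z=\sqrt N(\theta-\vartheta)$ when $\theta$ has density proportional to $\pi e^{N\bar\ell}$. There is a density $\tilde\nu\propto\exp(-z^THz/2+\rho(z))$, with $\rho$ locally Lipschitz, such that
\[
\int(1+|z|)|\nu-\tilde\nu|\le CN^{-2},\qquad\int|\nabla\rho|^2\tilde\nu\le Cd^2/N,\qquad\int z\,\tilde\nu=H^{-1}\int\nabla\rho\;\tilde\nu .
\]
Consequently, $\|\nu-\phi_{H^{-1}}\|_1+|\int z\,\nu|\le Cd/\sqrt N$.

\hd{Proof:} Let $h=\nu/\nu(0)$ and $\Omega=\sqrt N(B_\delta-\vartheta)$. On $\Omega$, put $\rho=\log h+z^THz/2$. Extend $\rho$ to $\R^d$ by composing it with the projection onto $\Omega$, which is $1$-Lipschitz and fixes $0$. On $\Omega$ we have $|z|\le\frac32\delta\sqrt N$, and we may assume $Ad\le\sqrt N$. So \eqref{good} and Assumption 4 give, almost everywhere on $\R^d$,
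\[
|\nabla\rho(z)|\le(C_0|z|^2+Ad)/\sqrt N,\qquad|\rho(z)|\le|z|^2/16+|z| .
\]
Hence $\tilde h=\exp(-z^THz/2+\rho)$ lies between $e^{-|z|^2-4}$ and $e^{-|z|^2/8+4}$. It follows that $\int\tilde h\ge e^{-4}$ and $\int e^{|z|^2/16}\tilde\nu\le e^{Cd}$. Markov's inequality then gives $\int|z|^4\tilde\nu\le Cd^2$, which proves the second claim. The third is integration by parts.

The functions $h$ and $\tilde h$ agree on $\Omega$. Outside $\Omega$ we have $|z|\ge\delta\sqrt N/2$, so $\int_{\Omega^c}(1+|z|)\tilde h\le e^{Cd-\delta^2N/64}$. By \eqref{good} and Assumption 4,
\begin{equation}\label{tail}
\int_{\Omega^c}(1+|z|)h\le N^{(d+1)/2}e^{Cd^2-\eta N}.
\end{equation}
Both bounds are at most $Ce^{-N/C}$ when $d^2/N$ is small. Normalizing gives the first claim. The last statement follows from the three claims and \eqref{lsi}. \hfill$\square$

\medskip\noindent For a symmetric matrix $Z$, put $Q(Z)=\phi_{I+Z}$ if $\|Z\|\le\frac12$, and $Q(Z)=\phi$ otherwise. Let $S_i$ be the average of $\Psi$ over $\mathcal X_i$. Set $q_i=Q(S_i)$ and $\bar q=K^{-1}\sum_iq_i$. The $q_i$ are i.i.d., and $\E\|S_i\|_F^2=4\Lambda$. From now on $\varepsilon$ and $d^2/N$ are smaller than a suitable constant. This loses nothing, since Theorem 2 is trivial otherwise.

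\hd{Corollary 1:} Let $\nu_i^*$ be the density of $\sqrt N(\theta-\theta_i^*)$, or of $\sqrt N(\theta-\hat\theta_i)$, under $\pi_i$. Let $\nu_0$ be the density of $\sqrt N(\theta-\hat\theta)$ under the posterior. Then
\begin{equation}\label{post}
\E\|\nu_i^*-q_i\|_1\le C(\varepsilon+d/\sqrt N),\qquad\E\|\nu_0-\phi\|_1\le Cd/\sqrt N .
\end{equation}
Hence, with $w_c=\sqrt N(\hat\theta-c)$,
\begin{equation}\label{reduce}
\E\sup_c\Big|D(c)-|\bar q-\phi(\cdot-w_c)|_{TV}\Big|\le C(\varepsilon+d/\sqrt N).
\end{equation}
\hd{Proof:} For the first bound, apply Lemmas 2 and 3 with $n=M$, and then \eqref{gauss}. The exceptional events are $\mathcal E^c$ and $\{\|S_i\|>\frac12\}$, and the latter has probability at most $C\varepsilon^2$ by Lemma 1. For the second bound, take $n=N$ and use $\E\|\bar\Psi\|_F\le Cd/\sqrt N$. Finally, $D(c)=|K^{-1}\sum_i\nu_i^*-\nu_0(\cdot-w_c)|_{TV}$, so \eqref{reduce} follows from the triangle inequality. \hfill$\square$

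\hd{Lemma 4:} For $0\le a\le2$, $\|\E Q(aS_1)-\phi\|_1\le C\varepsilon$.

\hd{Proof:} We add the observations one at a time, as in Lindeberg's method. If $\|Z\|\le\frac14$, then for every symmetric $Y$,
\[
\Big\|Q(Z+Y)-Q(Z)-\tfrac12\langle Y,\nabla^2\phi_{I+Z}\rangle-\tfrac18\langle Y\otimes Y,\nabla^4\phi_{I+Z}\rangle\Big\|_1\le C\|Y\|_F^3 .
\]
For $\|Y\|_F\le\frac14$ this is Taylor's formula. For $\|Y\|_F>\frac14$, each of the four terms has norm at most $C\|Y\|_F^3$. Take $Y=a\Psi/M$, which is centered. Since $\|\E\,\Psi\otimes\Psi\|_F^2=\E\langle\Psi,\Psi'\rangle^2$, Lemma 1 gives
\begin{equation}\label{step}
\|\E Q(Z+Y)-Q(Z)\|_1\le C\Big(\frac{d^{3/2}}{M^2}+\frac{d^3}{M^3}\Big)\le\frac{C\varepsilon}M .
\end{equation}
Let $Z_k=\frac aM\sum_{j\le k}\Psi_j$, so that $Z_M=aS_1$. Let $\tau$ be the first $k$ with $\|Z_k\|>\frac14$, or $M$ if there is none. Then
\[
Q(Z_\tau)-\phi=\sum_{k=0}^{M-1}1_{\{\tau>k\}}\big(Q(Z_{k+1})-Q(Z_k)\big).
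\]
Conditioning on the first $k$ observations and using \eqref{step}, we get $\|\E Q(Z_\tau)-\phi\|_1\le C\varepsilon$. The function $\tr Z^4$ is convex and dominates $\|Z\|^4$. So Doob's inequality and Lemma 1 give $\Prob(\tau<M)\le4^4\,\E\tr Z_M^4\le C\varepsilon^2$. \hfill$\square$

\medskip\noindent Let $W_i=q_i/\phi$, and define
\[
\mathcal G_i=\Big\{\big|\|S_i\|_F^2-4\Lambda\big|\le\sqrt\varepsilon,\ \ \|S_i^2\|_F\le\sqrt\varepsilon\Big\}.
\]
By Lemma 1, $\Prob(\mathcal G_i^c)\le C\varepsilon$. On $\mathcal G_i$, $\|S_i\|\le\varepsilon^{1/4}\le\frac18$. We drop the index when $i=1$. On $\mathcal G$, for $|t|\le1$, direct calculation gives
\begin{equation}\label{tilt}
\begin{gathered}
qW^t=e^{\psi(t)}\phi_{\Sigma_t},\qquad\Sigma_t=(I+S)(I-tS)^{-1},\\
\psi(t)=-\tfrac t2\log\det(I+S)-\tfrac12\log\det(I-tS).
\end{gathered}
\end{equation}
The next lemma says that the log-likelihood ratio of a draw from $q$ is asymptotically normal and asymptotically independent of the draw.

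\hd{Lemma 5:} Suppose $\varepsilon\to0$ and $\Lambda\to\infty$, and let $\xi=(\log W-\Lambda)/\sqrt{2\Lambda}$. Then
\[
\sup_{x\in\R}\big\|\E[q\,1_{\{\xi\le x\}}]-\Phi(x)\phi\big\|_1\to0 .
\]
\hd{Proof:} Fix $\lambda\in\R$ and take $t=\lambda/\sqrt{2\Lambda}$, which tends to $0$. Implied constants may depend on $\lambda$. On $\mathcal G$, $|t|\|S\|_F$ is bounded. Expanding the logarithms in \eqref{tilt} gives
\[
\psi(t)=\tfrac14t(1+t)\|S\|_F^2+O\big(|t|\,\|S\|_F\|S^2\|_F\big)=t\Lambda+\lambda^2/2+O(\sqrt\varepsilon).
\]
Also $\Sigma_t-I-(1+t)S=t(1+t)S^2(I-tS)^{-1}$ has Frobenius norm $O(\sqrt\varepsilon)$. Since $qe^{\lambda\xi}=qW^te^{-t\Lambda}$, \eqref{gauss} shows that, on $\mathcal G$,
\[
\big\|qe^{\lambda\xi}-e^{\lambda^2/2}Q((1+t)S)\big\|_1=O(\sqrt\varepsilon).
\]
Lemma 4 and $\Prob(\mathcal G^c)\to0$ now give
\begin{equation}\label{mgf}
\big\|\E[qe^{\lambda\xi};\mathcal G]-e^{\lambda^2/2}\phi\big\|_1\to0 .
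\end{equation}

For $z\in\R^d$, define a finite measure on $\R$ by $m_z(\cdot)=\E[W(z)1_{\{\xi(z)\in\cdot\}};\mathcal G]$. Let $z$ be random with density $\phi$, realized on one probability space for the whole sequence. Then \eqref{mgf} says that $\int e^{\lambda x}m_z(dx)\to e^{\lambda^2/2}$ in $L^1$. Every subsequence has a further subsequence along which this holds almost surely for all rational $\lambda$, and hence for all real $\lambda$ by convexity. Along it, the continuity theorem for moment generating functions and P\'olya's theorem give
\[
\sup_x|m_z((-\infty,x])-\Phi(x)|\to0\quad\text{almost surely}.
\]
This supremum is at most $1+m_z(\R)$, which converges in $L^1$ by the case $\lambda=0$. So the supremum tends to $0$ in $L^1$ along the whole sequence. Removing the restriction to $\mathcal G$ costs at most $\Prob(\mathcal G^c)$. \hfill$\square$

\hd{Proof of Theorem 2:} Put $\tilde q_i=q_i$ on $\mathcal G_i$, and $\tilde q_i=\phi$ otherwise. On $\mathcal G$, \eqref{tilt} gives $\int(q-\phi)^2/\phi=e^{\psi(1)}-1$, where
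\[
0\le\psi(1)=-\tfrac12\log\det(I-S^2)\le\tfrac12\|S\|_F^2+\tfrac12\|S^2\|_F^2\le\min\{\|S\|_F^2,\,2\Lambda+1\}.
\]
Since $e^x-1\le xe^x$, we have $\E\int(\tilde q_1-\phi)^2/\phi\le4\Lambda e^{2\Lambda+1}$. By independence and the Cauchy--Schwarz inequality,
\[
\E\Big\|\frac1K\sum_i\tilde q_i-\E\tilde q_1\Big\|_1\le\Big(\frac{4\Lambda e^{2\Lambda+1}}K\Big)^{1/2}\le\frac{Ce^\Lambda d}{\sqrt N}.
\]
With Lemma 4 and $\Prob(\mathcal G^c)\le C\varepsilon$, this yields
\begin{equation}\label{qbar}
\E\|\bar q-\phi\|_1\le C(\varepsilon+e^\Lambda d/\sqrt N).
\end{equation}
As $|\phi-\phi(\cdot-w_c)|_{TV}\le\Delta(c)$, \eqref{rate} follows from \eqref{reduce}.

For \eqref{rater}, let $\mu$ be the density, given the data, of $\sqrt{N/r}\sum_{i\le r}(\theta_i-\theta_i^*)$. By \eqref{post}, convexity and exchangeability, it suffices to bound $\E\|\mu-\phi\|_1$. The events of Lemma 2 for the first $r$ subsets all hold with probability at least $1-Crd/M$. Fix data in their intersection $\mathcal E_*$, and index the objects of Lemma 3 by $i$.

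Let $z_i\sim\tilde\nu_i$ be independent, with means $m_i$, and let $g$ be the density of $Y=r^{-1/2}\sum_{i\le r}(z_i-m_i)$. Put $\bar\Sigma=r^{-1}\sum_{i\le r}H_i^{-1}$. By Lemma 3, the vectors $\zeta_i=H_i^{-1}\nabla\rho_i(z_i)-m_i$ are independent and centered, with second moments at most $Cd^2/N$. Differentiating the convolution gives Blachman's identity \cite{Blachman}: for each $i\le r$,
\[
\nabla\log g(Y)=\sqrt r\;\E[\nabla\log\tilde\nu_i(z_i)\,|\,Y].
\]
Now $H_i^{-1}\nabla\log\tilde\nu_i(z_i)=-(z_i-m_i)+\zeta_i$. Multiplying the identity by $H_i^{-1}$ and averaging over $i$, we obtain
\[
\bar\Sigma\,\nabla\log g(Y)+Y=\E\Big[r^{-1/2}\sum_{i\le r}\zeta_i\,\Big|\,Y\Big].
\]
The right side has second moment at most $Cd^2/N$, and $\frac23I\preceq\bar\Sigma\preceq2I$. So \eqref{lsi} gives $\|g-\phi_{\bar\Sigma}\|_1\le Cd/\sqrt N$.

Replacing each $\tilde\nu_i$ by $\nu_i$ changes the joint law of the $z_i$ by at most $CrN^{-2}$ in $L^1$, and moves the centering by at most $C\sqrt rN^{-2}$. By \eqref{gauss},
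\[
\|\mu-\phi\|_1\le C\big(d/\sqrt N+\|\bar\Sigma-I\|_F\big)\quad\text{on }\mathcal E_* .
\]
Finally, Lemma 2 gives
\[
\E\big[\|\bar\Sigma-I\|_F;\mathcal E_*\big]\le C\varepsilon+\E\Big\|\frac1r\sum_{i\le r}S_i\Big\|_F\le C\varepsilon+2\sqrt{\Lambda/r}.
\]
Since $\Lambda\le Cd^2/M$ and $N\ge rM$, this proves \eqref{rater}. \hfill$\square$

\hd{Proof of Theorem 1:} We first construct a random set $\mathcal B\subset\R^d$ and a random function $v\ge0$, vanishing outside $\mathcal B$, such that
\begin{equation}\label{split}
\E\|\bar q-p\phi-v\|_1\to0,\qquad\E\int_{\mathcal B}\phi\to0 .
\end{equation}
Passing to subsequences, we may assume that $\Lambda$ is bounded or tends to infinity.

Suppose $\Lambda$ is bounded. We have $\Lambda/K\le Cd^2/N\to0$, so along a further subsequence either $K\to\infty$ or $\Lambda\to0$. In both cases $p\to1$, because $K\ge2$. Then \eqref{qbar} gives \eqref{split} with $v=0$ and $\mathcal B=\emptyset$.

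Suppose $\Lambda\to\infty$. Put $a=\Lambda^{1/4}$ and
\[
u_i=q_i1_{\{W_i\le Ke^{-a}\}},\qquad v=\frac1K\sum_iq_i1_{\{W_i>Ke^a\}},\qquad\mathcal B=\bigcup_i\{W_i>Ke^a\}.
\]
Since $\int W_i\phi=1$, Markov's inequality gives $\int_{\mathcal B}\phi\le e^{-a}$. Since $a=o(\sqrt\Lambda)$, Lemma 5 gives
\[
\|\E u_1-p\phi\|_1\to0,\qquad\E\int q_11_{\{Ke^{-a}<W_1\le Ke^a\}}\to0 .
\]
Moreover $u_1^2\le Ke^{-a}\phi\,q_1$, so
\[
\E\Big\|\frac1K\sum_iu_i-\E u_1\Big\|_1\le\int\Big(\frac{\E u_1^2}K\Big)^{1/2}\le e^{-a/2}\int(\phi\,\E q_1)^{1/2}\le e^{-a/2}.
\]
This proves \eqref{split}.

Write $\phi^w=\phi(\cdot-w)$. We have
\[
1-|\bar q-\phi^w|_{TV}=\int\min\{\bar q,\phi^w\},\qquad1-\Gamma(p,|w|)=\int\min\{p\phi,\phi^w\}.
\]
Fix $L>0$. For $|w|\le L$, the two integrals differ by at most
\[
\|\bar q-p\phi-v\|_1+\int_{\mathcal B}\phi^w\le\|\bar q-p\phi-v\|_1+e^{L^2/2}\Big(\int_{\mathcal B}\phi\Big)^{1/2},
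\]
which does not depend on $w$ and tends to $0$ in mean. For $|w|>L$, split $\R^d$ along the hyperplane $z^Tw=|w|^2/2$. The densities $\bar q$ and $\phi$ are centered, with covariance at most $\frac32I$. So Chebyshev's inequality bounds both integrals by $10/L^2$. Letting $L\to\infty$ and using \eqref{reduce} proves \eqref{main}.

The convergence criterion follows because $\Gamma(p,\Delta)$ lies between the maximum and the sum of $1-p$ and $2\Phi(\Delta/2)-1$.

For the last assertion, take $\mathcal B=\{W_1>e^{\Lambda/2}\}$ and $v=q_11_{\mathcal B}$. By Markov's inequality and Lemma 5, \eqref{split} holds with $q_1$ in place of $\bar q$ and $0$ in place of $p$. The same argument gives $\inf_w|q_1-\phi^w|_{TV}\to1$ in probability, and \eqref{post} transfers this to $\pi_1$. \hfill$\square$

\hd{Proof of Theorem 3:} (i) The events of Lemma 2 for the $K$ subsets and for the full sample all hold with probability at least $1-CKd/M\to1$. The mean score of the full sample is the average of the mean scores of the subsets. So Lemma 2 gives $|\bar\theta-\hat\theta|=O_P(d/M)$. On the same event, Lemma 3 gives $|\bar\theta^*-\bar\theta|\le Cd/N$. This proves the bounds on $\Delta$. Since $\Lambda\to0$, Theorem 1 gives convergence.

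(ii) Work on the event of Lemma 2 for the full sample. If $|c_k-\hat\theta|\le\delta/2$, then \eqref{good} and Taylor's formula give $|c_{k+1}-\hat\theta|\le C_0|c_k-\hat\theta|^2$. By Lemmas 2 and 3, $|c_0-\hat\theta|=O_P(\sqrt{d/M})=o_P(M^{-1/6})$. With probability tending to one, induction gives $C_0|c_t-\hat\theta|\le M^{-2^t/6}\le1/N$. \hfill$\square$

\hd{Proof of Remark 2:} The argument is essentially that of Lemma 1 in \cite{WR}. Choose $C_0$ large and $\delta$ small, with $\pi$ bounded above and away from zero on $B_\delta$. For $n=M$ and $n=N$, the law of large numbers and Assumption 4 of \cite{WR} show that \eqref{good} holds with probability tending to one. Then $\vartheta=O_P(n^{-1/2})$ and $H\to I$ in probability. The function $h=\nu/\nu(0)$ converges in probability to $e^{-|z|^2/2}$, uniformly on compact sets. On the event \eqref{good}, it is at most $Ce^{-|z|^2/4}$ on $\Omega$ and satisfies \eqref{tail}. Hence $\int(1+|z|)|\nu-\phi|\to0$ in probability. So \eqref{post} and \eqref{reduce} hold with $\phi$ in place of $q_i$ and $\bar q$, and with right sides $o(1)$. This is \eqref{main} with $p=1$. Also $|c_0-\hat\theta|=O_P(M^{-1/2})$, so the proof of Theorem 3(ii) applies. \hfill$\square$

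\end{document}
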